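# Economic model predictive control with a learned offset cost: order-optimal performance bounds for connected sets of periodic orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic model predictive control (MPC) of constrained nonlinear periodic systems under unpredictably changing operating conditions. For a constant cost, Köhler, Müller and Allgöwer proved that an artificial periodic reference yields an asymptotic average cost no larger than that of a locally optimal orbit. We keep their terminal ingredients and replace their self-tuning weight by an offset cost whose shape is learned online. If the admissible orbits of the given period form a connected set, the guarantee becomes global and non-asymptotic, for every horizon $N\ge1$ and arbitrary changes of the cost parameter. On any interval of length $K$ with parameter variation $P$, the closed-loop cost exceeds that of the currently best orbits by $O(1+\sqrt{KP})$. No controller achieves a better order in general. Under Lipschitz continuity and a robustness margin, the result extends to measured, sufficiently slow changes of the dynamics and constraints. The non-convex subproblems are assumed to be solved globally.

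**Index Terms:** economic MPC, periodic operation, artificial references, transient performance, changing constraints

## I. Introduction

Economic MPC controls a constrained system by repeatedly minimizing its predicted operating cost. If the best steady state or periodic orbit is known, terminal conditions around it ensure that the closed loop does at least as well on average [2]. If it changes online, the orbit in the terminal conditions can be made a decision variable, called an artificial reference.

#### Motivation

Artificial references keep the controller feasible when prices change. Their performance guarantees, however, largely concern the case in which prices have stopped changing, and the benchmark is only locally optimal. Models and constraints also drift in practice. An analysis of such changes with robust performance guarantees is posed as an open problem in [1, Sec. VI].

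#### Related work

For artificial steady states, Fagiano and Teel [3] obtain approximate performance bounds with a large fixed weight. Müller, Angeli and Allgöwer [4], [5] obtain exact ones with a self-tuning weight. Köhler, Müller and Allgöwer [1] extend the latter results to periodic orbits; see also the survey [7]. For linear systems, [6] penalizes the offset between the reference and the economically optimal steady state.

The closest transient result we know is due to Degner et al. [8], who allow disturbances and unknown time-varying model parameters. Their benchmark is the controller's own artificial setpoint. The cost function and the constraint set are fixed, and the steady states depend Lipschitz continuously on the parameters. Mair et al. [9] prove non-averaged bounds for a fixed, known optimal orbit under strict dissipativity. Regret bounds for changing costs have been derived from forecasts and decaying sensitivities [13], and from online convex optimization [14].

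In tracking MPC, non-convex sets of setpoints are handled by a convexifying change of coordinates [10] or by optimizing a whole path to the target [11], [12].

#### Contribution

We propose a controller that strengthens the conclusion of [1, Thm. 1] in four ways (Theorem 1).

a) The benchmark is the **globally** optimal $T$-periodic orbit in a connected set of admissible orbits. The horizon $N\ge1$ is arbitrary, and no path to this orbit is supplied or optimized.

b) The bound holds on **every finite interval**. For constant parameters and no disturbances, the accumulated excess cost is bounded.

c) The cost parameter may **change arbitrarily**. The excess cost is $O(1+\sqrt{KP})$, and the controller knows neither $K$ nor $P$.

d) **Dynamics and constraints may change** as well, provided the changes are measured and slow, the data are Lipschitz, and the terminal sets have a margin. The set of orbits and the optimal cost may be discontinuous in the parameter.

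Items a)–c) use the terminal ingredients of [1], without its continuity condition on the periodic problem or its conditions on the weight. For a fixed model, the same controller attains faster rates under growth and Lipschitz conditions (Theorem 2). All these rates are optimal in order (Proposition 3).

Several tools are borrowed. The learning rule adapts Korf's real-time heuristic search [15] to a continuum and to the inexact descent that an economic MPC produces. Keeping learned values for each target follows [16], and filling local minima with bumps is reminiscent of [17]. The constraint tightening is of the type used in [20]. Variation budgets and square-root rates are familiar in online optimization [18], [19].

#### Outline

Section II states the problem and shows two obstacles. Section III presents the scheme and the main theorem. Section IV gives refinements, Section V gives lower bounds, and Section VI concludes.

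#### Notation

Norms are Euclidean and $\mathbb B_\mu(x)$ is the closed ball of radius $\mu$ around $x$. The oscillation of a function is its supremum minus its infimum. A *$\sigma$-chain* is a finite sequence whose consecutive points are at most $\sigma$ apart. The *$\sigma$-components* of a set are the classes of points joined by $\sigma$-chains within it. A set with a single such class is *$\sigma$-connected*. A connected set is $\sigma$-connected for every $\sigma>0$.

## II. Periodic economic MPC under changing conditions

### A. Problem setup

Consider the constrained system
$$x(t+1)=f(x(t),u(t),t,\theta(t))+w(t),\qquad g(x(t),u(t),t,\theta(t))\le0,\tag{1}$$
with stage cost $\ell(x,u,t,y)$. The functions $f,g,\ell$ are continuous and $T$-periodic in $t$, and $g$ is scalar. All pairs $(x,u)$ that satisfy the constraint for some $t,\theta$ lie in a compact set $\mathcal Z$.

The cost parameter $y(t)$ lies in a compact set $\mathbb Y$, and the model parameter $\theta(t)$ in a compact convex set $\Theta$. At time $t$ the controller measures $x(t),y(t),\theta(t)$. The sequence $y(\cdot)$ is arbitrary, whereas
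$$\|\theta(t+1)-\theta(t)\|+\|w(t)\|\le\nu.\tag{2}$$
In the *nominal case*, $\Theta$ is a single point and $\nu=0$. This is the setting of [1], with $g$ the distance to the constraint set.

A *reference* is a pair $z=(r,\vartheta)$, where $\vartheta\in\Theta$ and $r$ is a $T$-periodic state and input trajectory satisfying (1) with $\theta\equiv\vartheta$ and $w\equiv0$. We index $r$ by absolute time and identify it with $(r(0),\dots,r(T-1))$. Let $\mathcal R$ be a compact set of admissible references, and let $\mathcal R_\theta$ consist of those with $\vartheta=\theta$. Define
$$J(z,y)=\frac1T\sum_{k=0}^{T-1}\ell(r(k),k,y),\qquad J^\star(y,\theta)=\min_{z\in\mathcal R_\theta}J(z,y).\tag{3}$$
Abbreviate $\ell(t)=\ell(x(t),u(t),t,y(t))$. The goal is to satisfy the constraints and to bound the excess cost
$$E_I=\sum_{t\in I}\big[\ell(t)-J^\star(y(t),\theta(t))\big]\tag{4}$$
on every finite interval $I$ of consecutive times.

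### B. Existing methods

The scheme in [1] adds the cost of the reference to the MPC objective with a self-tuning weight, and forbids this cost to increase. In the nominal case it is recursively feasible for all $y(\cdot)$.

Its performance guarantee [1, Thm. 1] assumes terminal ingredients [1, Ass. 1, 3], conditions on the weight [1, Ass. 2, 4], and a continuity condition [1, Ass. 5]. The last can be avoided by modifying the terminal cost [1, Sec. IV-B]. For constant $y$, the theorem bounds the asymptotic average of $\ell(t)$ by a locally minimal value of $J(\cdot,y)$.

### C. Pitfalls: local minima and vanishing references

Consider $x^+=x+u$ with $|u|\le1$, $x\in[-1,S+1]$, $T=1$, horizon $N$, and an integer $S>4N+6$. References are steady states $x_r\in[0,S]$, with terminal set $|x-x_r|\le1/4$ and terminal controller $u=x_r-x$.

**Example 1.** Let $\ell=\min\{1+|x|,|x-S|\}$ and $x(0)=0$. A feasible reference is within $N+1$ of the state. Hence the first reference costs at most $N+2$, and consecutive references differ by at most $2N+3$.

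If the reference cost cannot increase, all references lie in $[0,N+1]\cup[S-N-2,S]$, and they cannot cross the gap. Thus $x(t)\le2N+2$ and $\ell(t)\ge1$ for all $t$, although $J^\star=0$. No choice of the weight in [1] changes this.

**Example 2.** Let $\ell=x$ and $\Theta=[-2,2]$, and add the constraints
$$\theta\min\{1,|x-S|\}\le1,\qquad-\theta\min\{1,|x|\}\le1.$$
Admit the steady states that satisfy them with right-hand side $1/4$. These fill $[0,S]$ for $|\theta|\le1/4$, but only $[S-1/(4\theta),S]$ for $\theta>1/4$. In particular, $J^\star$ is discontinuous.

If $\theta$ passes $1/4$ while $x=0$, a scheme that requires $z\in\mathcal R_{\theta(t)}$ becomes infeasible, however slow the change is.

The reference must therefore be allowed to become more expensive for a while, and to belong to a slightly wrong model.

## III. Proposed economic MPC framework

Section III-A describes the scheme. Section III-B proves recursive feasibility, and Section III-C bounds the cost. The results are collected in Theorem 1.

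### A. Proposed scheme

The controller occasionally computes a target orbit and moves the reference towards it by means of an offset cost. Where the reference fails to advance, the offset cost is raised. The terminal ingredients $V_f,\mathcal X_f$ and the constants $\epsilon,\sigma,\rho,c,\beta,\gamma,\tau$ are specified in Section III-B.

To measure changes of $y$, fix a bounded pseudometric $d$ on $\mathbb Y$ such that replacing $y$ by $y'$ changes $\ell$ on $\mathcal Z$, and $V_f$ on the terminal sets, by at most $d(y,y')$. The larger of the two sup-norm differences is always a valid choice. For data that are Lipschitz in $y$, so is a multiple of $\|y-y'\|$. The *variation* on $I$ is
$$P_I=\sum_{t\in I}v(t),\qquad v(t)=d(y(t),y(t+1))+\gamma\|\theta(t+1)-\theta(t)\|.\tag{5}$$
Note that $v(t)\le\bar v:=\sup d+\gamma\nu$.

#### Optimization problem

Given a set $\mathcal D\subseteq\mathcal R$ and an offset cost $H$, the problem at time $t$ is
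$$\begin{aligned}
\min_{\mathbf u,z}\quad&\Phi_t(\mathbf u,z)+\beta H(z)&&\text{(6a)}\\
\text{s.t.}\quad&x_0=x(t),\quad x_{k+1}=f(x_k,u_k,t+k,\theta(t)),&&\text{(6b)}\\
&g(x_k,u_k,t+k,\theta(t))\le-kc\nu,\quad k=0,\dots,N-1,&&\text{(6c)}\\
&x_N\in\mathcal X_f(z,t+N),&&\text{(6d)}\\
&z\in\mathcal D,&&\text{(6e)}
\end{aligned}$$
where
$$\Phi_t(\mathbf u,z)=\sum_{k=0}^{N-1}\ell(x_k,u_k,t+k,y(t))+V_f(x_N,z,t+N,y(t)).$$
As in [1], we assume that a global minimizer is obtained whenever the problem is feasible. Its first input is applied. We denote its reference by $z(t)$, the model parameter of that reference by $\vartheta(t)$, and its value of $\Phi_t$ by $W(t)$. In the nominal case, the decision variables are those of [1].

#### Closed-loop operation

Time is divided into *epochs*. Epoch $i$ starts at time $t_i$, with $t_1=1$. At this time the controller stores $\hat y_i=y(t_i)$ and $\hat\theta_i=\theta(t_i)$, and computes the *target*
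$$\bar z_i=(\bar r_i,\bar\vartheta_i)\in\arg\min\big\{J(z,\hat y_i)+\gamma\|\vartheta-\hat\theta_i\|:\ z\in\mathcal R,\ \|\vartheta-\hat\theta_i\|\le\rho\big\}.\tag{7}$$
The next epoch starts at the first $t>t_i$ for which
$$z(t-1)=\bar z_i\quad\text{and}\quad\sum_{s=t_i}^tm_i(s)>\tau,\tag{8}$$
where $m_i(s)=d(y(s),\hat y_i)+\gamma\|\theta(s)-\hat\theta_i\|$.

The controller also keeps a list of *beacons* $b=(r_b,\vartheta_b)\in\mathcal R$. Each has an offset cost $H_b$ on the set
$$\mathcal D_b=\{z\in\mathcal R:\|\vartheta-\vartheta_b\|\le4\rho\}.$$
Epoch $i$ uses a stored beacon with $\|b-\bar z_i\|\le\rho$. If there is none, it stores $b=\bar z_i$ with $H_b(z)=3\|z-b\|/\sigma$. Each time $t$ in the epoch is of one of two types.

- **Hold step.** If $\|z(t-1)-\bar z_i\|\le\epsilon$, solve (6) with $\mathcal D=\{\bar z_i\}$ and $H=0$.
- **Transfer step.** Otherwise, solve (6) with $\mathcal D=\mathcal D_b$ and $H=H_b$. If $H_b(z(t))>H_b(z(t-1))-1$, set $h=H_b(z(t-1))+1$ and perform the *update*
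$$H_b(z)\leftarrow\max\big\{H_b(z),\ h\,\psi(\|z-z(t-1)\|)\big\}.\tag{9}$$

Here $\psi(s)=\min\{1,\max\{0,2-s/\rho\}\}$. After a hold step, the rest of the epoch consists of hold steps.

#### Initialization

The list of beacons starts empty. At $t=0$ we solve (6) with $\mathcal D=\{z_0\}$ and $H=0$, for some $z_0\in\mathcal R_{\theta(0)}$. The scheme is *initially feasible* if this problem is feasible.

### B. Recursive feasibility

#### Terminal ingredients

**Assumption 1.** There are terminal sets $\mathcal X_f$, a terminal cost $V_f$ that is uniformly bounded on them, a controller $k_f$, and constants $\epsilon>0$, $\mu\ge0$ with the following property. For all $t$, $y\in\mathbb Y$, $z=(r,\vartheta)\in\mathcal R$ and $x\in\mathcal X_f(z,t)$, the input $u=k_f(x,z,t)$ and the state $x^+=f(x,u,t,\vartheta)$ satisfy
$$\begin{aligned}
&g(x,u,t,\vartheta)\le-\mu,&&\text{(10a)}\\
&\mathbb B_\mu(x^+)\subseteq\mathcal X_f(z',t+1)\quad\text{for all }z'\in\mathcal R\cap\mathbb B_\epsilon(z),&&\text{(10b)}\\
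&V_f(x^+,z,t+1,y)-V_f(x,z,t,y)\le\ell(r(t),t,y)-\ell(x,u,t,y).&&\text{(10c)}
\end{aligned}$$

In the nominal case, [1, Ass. 1, 3] imply Assumption 1 with $\mu=0$. Indeed, (10a) and (10c) are part of [1, Ass. 1], and (10b) is the statement of [1, Lemma 1].

**Assumption 2.** Outside the nominal case, $\mu>0$ and there is $L\ge1$ such that, uniformly in the remaining arguments:

- $f$ and $g$ are $L$-Lipschitz in $x$ and in $\theta$, for the inputs occurring in $\mathcal Z$;
- $\ell$ is $L$-Lipschitz in $x$ on $\mathcal Z$, and $V_f$ is $L$-Lipschitz in $x$ on each terminal set.

Set $c=(2L)^N$. In the nominal case, set $c=0$ and $L=1$ instead. Let $\Lambda$ be the oscillation of $\ell$ over $\mathcal Z$ and all $t,y$. Let $\eta$ be $N\Lambda$ plus the oscillation of $V_f$, so that any two feasible values of $\Phi$ differ by at most $\eta$. Put $\sigma=\epsilon/2$, and choose positive constants $\tau,\beta,\rho,\gamma$ with
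$$\beta\ge\eta,\qquad\rho\le\sigma/2,\qquad c(N+7)\rho\le\mu,\qquad\gamma\ge\max\{(N+L)c,\ 2\tau/\rho\}.\tag{11}$$
These choices are in force from now on.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\nu\le\rho$. Suppose that $(\mathbf u,z)$ satisfies (6b)–(6d) at time $t$, that $q:=\|\vartheta-\theta(t)\|\le7\rho$, and that $u_0$ is applied. Put $u_N=k_f(x_N,z,t+N)$ and $\mathbf u^+=(u_1,\dots,u_N)$. Then $(\mathbf u^+,z')$ satisfies (6b)–(6d) at time $t+1$ for every $z'\in\mathcal R\cap\mathbb B_\epsilon(z)$, and*
$$\begin{aligned}\Phi_{t+1}(\mathbf u^+,z)\le{}&\Phi_t(\mathbf u,z)-\ell(t)+\ell(r(t+N),t+N,y(t))\\&+\gamma q+(N+1)v(t)+\gamma\|w(t)\|.\end{aligned}\tag{12}$$

*Proof.* Let $x_{N+1}=f(x_N,u_N,t+N,\vartheta)$. Let $\tilde x_1,\dots,\tilde x_{N+1}$ be the states predicted at time $t+1$ under $\mathbf u^+$, and put $e_k=\|\tilde x_k-x_k\|$. Denote the left-hand side of (2) by $p$. In the nominal case $p=q=e_k=0$, so no Lipschitz bound is needed below.

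We have $e_1\le p$ and $e_{k+1}\le L(e_k+p)$ for $k<N$. By induction, $L(e_k+p)\le(2L)^kp\le cp$ for $k\le N$. Hence
$$e_{N+1}\le L(e_N+p+q)\le c(p+q)\le8c\rho\le\mu,$$
and (10b) gives (6d). For $k<N$,
$$g(\tilde x_k,u_k,t+k,\theta(t+1))\le-kc\nu+cp\le-(k-1)c\nu.$$
For $k=N$, (10a) and (11) bound the same expression by $-\mu+c(\nu+7\rho)\le-(N-1)c\nu$. This proves (6c).

In $\Phi_{t+1}(\mathbf u^+,z)$, first replace $y(t+1)$ by $y(t)$. The error is at most $(N+1)d(y(t),y(t+1))$. Then replace each $\tilde x_k$ by $x_k$. The error is at most
$$L\sum_{k=1}^{N+1}e_k\le(N+L)c(p+q)\le\gamma(p+q).$$
Applying (10c) at $x_N$ yields (12). ∎

#### Connectedness

**Assumption 3.** For every $\theta\in\Theta$, the set $\mathcal R_\theta$ is nonempty and $\sigma$-connected.

Let $Q$ be the least number of sets of diameter at most $\rho$ that cover $\mathcal R$. Fix such a cover and call its members *cells*. For $b\in\mathcal R$ and $z\in\mathcal D_b$, let $n_b(z)$ be the least number of steps of a $\sigma$-chain from $z$ to $b$ within $\mathcal D_b$. Put $M=\max\{1,\sup_{b,z}n_b(z)\}$.

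The next lemma is the reason why $\mathcal R_\theta$ need not be continuous in $\theta$.

**Lemma 2.** *Under Assumption 3, every $\mathcal D_b$ is $\sigma$-connected, and $M\le2Q$.*

*Proof.* Points in different $\sigma$-components of the compact set $\mathcal D_b$ are more than $\sigma$ apart. So there are finitely many components, and each is compact. Every $\mathcal R_\theta\subseteq\mathcal D_b$ lies in a single component. The projections of the components onto the parameter are therefore disjoint compact sets. Their union is the convex set $\Theta\cap\mathbb B_{4\rho}(\vartheta_b)$, so there is only one component.

Two points of a shortest chain that share a cell must be consecutive. Hence such a chain has at most $2Q$ points. ∎

#### Learned offset cost

Define
$$B=3MQ,\qquad\bar M=3M+2B.$$
If $\mathcal R$ is convex, or if each $H_b$ is initialized as $3n_b$ instead, take $B=0$.

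We say that property (F) holds at time $t\ge1$ if:

- $z(t-1)\in\mathcal D_b$ for the beacon in use at time $t$;
- every $z'\in\mathcal R\cap\mathbb B_\epsilon(z(t-1))$ satisfies (6b)–(6d) at time $t$ with some input sequence.

Property (F) implies that (6) is feasible, in both types of step.

**Lemma 3.** *Let Assumptions 1 and 3 hold, and suppose that (F) holds at all times up to some time. Up to that time, each $H_b$ is updated at most $B$ times, and an epoch with $B_i$ updates has at most $3M+2B_i\le\bar M$ transfer steps.*

*Proof.* Consider a transfer step $t$ and write $z^-=z(t-1)$. Optimality, (F) and $\beta\ge\eta$ give, before any update,
$$H_b(z(t))\le H_b(z')+1\quad\text{for all }z'\in\mathcal D_b\cap\mathbb B_\epsilon(z^-).\tag{13}$$

**Part I.** We show that $0\le H_b\le3n_b$ on $\mathcal D_b$ at all times. This holds initially, because $\|z-b\|\le\sigma n_b(z)$.

In a transfer step, $\|z^--b\|>\epsilon-\rho\ge3\sigma/2$, so $n:=n_b(z^-)\ge2$. Two steps along a shortest chain lead to a point $z'\in\mathcal D_b\cap\mathbb B_\epsilon(z^-)$ with $n_b(z')=n-2$. By (13), $H_b(z(t))\le3n-5$. If an update occurs, then
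$$h=H_b(z^-)+1<H_b(z(t))+2\le3(n-1).$$
The update affects only points within $2\rho\le\sigma$ of $z^-$, and these satisfy $n_b\ge n-1$. The bound is therefore preserved.

**Part II.** After an update of height $h$ centered in a cell, $H_b\ge h$ on the part of $\mathcal D_b$ in that cell. Any later update of $H_b$ centered there has height at least $h+1$. All heights lie in $[1,3M]$, so $H_b$ is updated at most $3MQ$ times.

If $\mathcal R$ is convex, moving from $z^-$ towards $b$ by $3\sigma/2$ lowers the initial $H_b$ by $9/2$. By (13), a first update never occurs. If $H_b=3n_b$, Part I gives $H_b(z(t))\le H_b(z^-)-5$, and again no update occurs.

**Part III.** Follow the value of the current $H_b$ at the current reference. It is nonnegative, and it is at most $3M$ when the epoch starts. A transfer step without an update lowers it by at least 1. A step with an update raises it by at most 1, by (9) and by (13) with $z'=z^-$. Hence at most $3M+B_i$ transfer steps have no update. ∎

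We now require that the model changes little during one transfer:
$$\nu\le\rho/(\bar M+1).\tag{14}$$
This holds automatically in the nominal case.

**Proposition 1.** *Let Assumptions 1–3 and (14) hold, and let the scheme be initially feasible. Then (F) holds for all $t\ge1$, problem (6) is always feasible, and the constraint in (1) is always satisfied. Moreover,*
$$\|\theta(t)-\hat\theta_i\|\le\rho\quad\text{for }t_i\le t\le t_{i+1},\tag{15}$$
*where $t_{i+1}=\infty$ if epoch $i$ never ends.*

*Proof.* We prove (F), (15) and $\|\vartheta(t)-\theta(t)\|\le7\rho$ by induction. The last inequality holds at $t=0$. Suppose that the claims hold up to time $t-1$. Lemma 1 gives the second part of (F) at time $t$.

For $t\ge2$, let $t-1$ belong to epoch $i$. If $t-t_i\le\bar M+1$, then (15) follows from (2) and (14). Otherwise, Lemma 3 shows that $t-2$ is a hold step of epoch $i$. No epoch starts at $t-1$, so (8) gives $m_i(t-1)\le\tau$. Hence
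$$\|\theta(t)-\hat\theta_i\|\le\tau/\gamma+\nu\le\rho.$$

If $t$ also belongs to epoch $i$, then $z(t-1)\in\mathcal D_b$ by construction. If epoch $i+1$ starts at $t$ with beacon $b$, consider the sequence
$$\vartheta(t-1)=\bar\vartheta_i,\quad\hat\theta_i,\quad\hat\theta_{i+1},\quad\bar\vartheta_{i+1},\quad\vartheta_b.$$
Consecutive entries are at most $\rho$ apart, so $z(t-1)\in\mathcal D_b$. For $t=1$, use the sequence $\theta(0),\hat\theta_1,\bar\vartheta_1,\vartheta_b$. Thus (F) holds and (6) is feasible.

In both types of step, $z(t)\in\mathcal D_b$. Passing through the beacon, the target and the stored parameter of the current epoch gives $\|\vartheta(t)-\theta(t)\|\le4\rho+\rho+\rho+\rho$. This closes the induction. The constraint in (1) is (6c) with $k=0$. ∎

### C. Global transient performance bounds

Call a time $t$ *regular* if $t$ and $t+1$ are hold steps of the same epoch. Then no epoch starts at $t+1$, although the target has been reached. By (8),
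$$\sum_{t\text{ regular in epoch }i}m_i(t)\le\tau.\tag{16}$$
Define $C_1=(3M+T+1)\Lambda+\eta+2\tau$.

**Proposition 2.** *Under the conditions of Proposition 1, every finite interval $I$ contained in epoch $i$ satisfies*
$$E_I\le C_1+2\Lambda B_i+(N+1)P_I+\gamma\sum_{t\in I}\|w(t)\|.$$

*Proof.* By Lemma 3, at most $3M+2B_i+1$ times of the epoch are not regular. Each contributes at most $\Lambda$ to $E_I$.

Let $t$ be regular. By (15), a minimizer in (3) for $(y(t),\theta(t))$ is feasible in (7). Therefore
$$J(\bar z_i,\hat y_i)+\gamma\|\bar\vartheta_i-\hat\theta_i\|\le J^\star(y(t),\theta(t))+m_i(t).\tag{17}$$
Since $t+1$ is a hold step, $W(t+1)\le\Phi_{t+1}(\mathbf u^+,\bar z_i)$. Apply (12) with $q\le\|\bar\vartheta_i-\hat\theta_i\|+\|\hat\theta_i-\theta(t)\|$, and replace $y(t)$ by $\hat y_i$ in the reference cost. Together with (17), this gives
$$\begin{aligned}\ell(t)-J^\star(y(t),\theta(t))\le{}&W(t)-W(t+1)\\&+\big[\ell(\bar r_i(t+N),t+N,\hat y_i)-J(\bar z_i,\hat y_i)\big]\\&+2m_i(t)+(N+1)v(t)+\gamma\|w(t)\|.\end{aligned}$$
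The regular times in $I$ are consecutive, so the differences of $W$ sum to at most $\eta$. The bracket sums to zero over each full period, and hence to at most $T\Lambda$ in total. By (16), the terms $2m_i(t)$ sum to at most $2\tau$. ∎

**Lemma 4.** *An epoch of finite length $K_i$ and variation $P_i$ satisfies $K_iP_i>\tau$. An interval $I$ of length $K$ meets at most $2+\sqrt{KP_I/\tau}$ epochs.*

*Proof.* We have $m_i(t_i)=0$ and $m_i(s)\le P_i$ for $t_i<s\le t_{i+1}$. Thus (8) gives $\tau<K_iP_i$. By Cauchy–Schwarz, the number of epochs contained in $I$ is at most $\sum_i\sqrt{K_iP_i/\tau}\le\sqrt{KP_I/\tau}$. At most two further epochs meet $I$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, let $N\ge1$, let (11) and (14) be satisfied, and let the scheme be initially feasible. Consider any sequence $y(\cdot)$ and any $\theta(\cdot),w(\cdot)$ satisfying (2). Then (6) is recursively feasible and the closed loop satisfies the constraints. On every interval $I$ of length $K$,*
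$$E_I\le C_0+C_1\sqrt{KP_I/\tau}+(N+1)P_I+\gamma\sum_{t\in I}\|w(t)\|,\tag{18}$$
*where $C_0=2C_1+(1+2QB)\Lambda$. In particular,*
$$E_I\le C\Big(1+\sqrt{KP_I}+\sum_{t\in I}\|w(t)\|\Big),$$
*with $C$ independent of $I$, the initial state and the signals.*

*Proof.* Feasibility and constraint satisfaction are Proposition 1. Stored beacons are more than $\rho$ apart, so there are at most $Q$ of them. Lemma 3 then gives $\sum_iB_i\le QB$ over the entire operation.

Sum Proposition 2 over the epochs that meet $I$, apply Lemma 4, and add $\Lambda$ for the time $t=0$. This proves (18). The last claim follows from $P_I\le\sqrt{\bar vKP_I}$. ∎

**Corollary 1.** *Consider the nominal case under [1, Ass. 1, 3], with $N\ge1$ and an initially feasible reference $z_0$. Let $\mathcal R$ be the $\sigma$-component containing $z_0$ of the set $\mathcal Z_T$ of admissible orbits in [1]. Then:*

1. *$J^\star(y)$ is a locally minimal value of $J(\cdot,y)$ on $\mathcal Z_T$. It is the global minimum if $\mathcal Z_T$ is connected.*
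2. *If $y$ is constant, then $z(t)$ attains $J^\star(y)$ for all $t\ge\bar M+1$, and $\sum_{t\in I}\ell(t)\le|I|\,J^\star(y)+C_0$ for every $I$.*
3. *If $P_{[0,K)}=o(K)$, then $\limsup_{K\to\infty}E_{[0,K)}/K\le0$.*

*Proof.* The set $\mathcal R$ is compact, $\sigma$-connected and relatively open in $\mathcal Z_T$. This gives item 1 and Assumption 3. Assumption 1 follows from [1], and Assumption 2 is void. For constant $y$ there is only one epoch, so item 2 follows from Lemma 3 and (18). Item 3 follows from (18). ∎

#### Design parameters and limitations

The weight $\beta$ is constant, and any $\tau>0$ is admissible. The controller uses neither $M$ nor $Q$, although they are needed to verify (14). The target problem (7) has fewer variables than a transfer step and is solved once per epoch.

The number $Q$ can be exponential in the dimension of $\mathcal R$. So can the bound $QB$ on the number of stored bumps. In (18), learning is paid for only once, through $C_0$, while the coefficient of $\sqrt{KP_I}$ involves only the chain length $M$. The bound $B$ also enters (14), which can make the admissible rate of model changes very small. If $\mathcal Z_T$ is not $\sigma$-connected, the designer must specify the component, and no comparison with other components is claimed.

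## IV. Proposed framework: refinements

This section treats the nominal case, and we omit $\theta$. The controller is unchanged. The letter $C$ denotes constants independent of $I$ and $y(\cdot)$.

### A. Faster rates under a growth condition

**Assumption 4.** There are $a\in(0,1]$, constants $c_g,L_g>0$ and minimizers $z^\star(y)$ in (3) such that, for all $z,z'\in\mathcal R$ and $y,y'\in\mathbb Y$,
$$J(z,y)-J^\star(y)\ge c_g\|z-z^\star(y)\|^{1+1/a},$$
$$|J(z,y)-J(z,y')-J(z',y)+J(z',y')|\le L_g\,d(y,y')\|z-z'\|.$$
Furthermore, $\ell$ is $L_g$-Lipschitz in $(x,u)$ on $\mathcal Z$, and $|V_f(x,z,t,y)-V_f(x,z',t,y)|\le L_g\|z-z'\|$ whenever $x$ lies in both terminal sets.

**Theorem 2.** *In the nominal case, let the conditions of Theorem 1 and Assumption 4 hold. Then every interval $I$ of length $K$ satisfies*
$$E_I\le C\big(1+K^{(1-a)/2}P_I^{(1+a)/2}\big).$$
*For quadratic growth ($a=1$), this reads $E_I\le C(1+P_I)$.*

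*Proof.* **Part I.** The minimizers are unique, so $\bar z_i=z^\star(\hat y_i)$. For $z=z^\star(y')$ we have $J(z,y')\le J(z^\star(y),y')$. Assumption 4 therefore gives
$$c_g\|z-z^\star(y)\|^{1+1/a}\le J(z,y)-J^\star(y)\le L_g\,d(y,y')\|z-z^\star(y)\|.$$
Consequently,
$$\|\bar z_{i+1}-\bar z_i\|\le CP_i^a,\qquad J(\bar z_i,y(t))-J^\star(y(t))\le Cm_i(t)^{1+a}.\tag{19}$$

**Part II.** We correct $W$ for the phase of the orbit, in the spirit of [1, Lemma 5]. The function
$$\pi(z,t,y)=\sum_{k=0}^{t-1}\big[\ell(r(k),k,y)-J(z,y)\big]$$
is $T$-periodic in $t$. It is thus bounded, and uniformly Lipschitz in $z$ and, with respect to $d$, in $y$. Define the bounded sequences
$$U(t)=W(t)-\pi(z(t),t+N,y(t)),\qquad\xi(t)=\ell(t)-J^\star(y(t))+U(t+1)-U(t).$$
Then $E_I\le C+\sum_{t\in I}\xi(t)$.

Suppose that $t$ lies in epoch $i$ and that both $t$ and $t+1$ are hold steps, possibly of different epochs. By Lemma 1, $(\mathbf u^+,z(t+1))$ is feasible at time $t+1$. Hence
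$$W(t+1)\le\Phi_{t+1}(\mathbf u^+,z(t))+L_g\|z(t+1)-z(t)\|.$$
Combining this with (12), (19) and the identity $\pi(z,s+1,y)-\pi(z,s,y)=\ell(r(s),s,y)-J(z,y)$ gives
$$\xi(t)\le C\big(v(t)+m_i(t)^{1+a}+\|z(t+1)-z(t)\|\big).\tag{20}$$
The last term vanishes except at the end of the epoch, where it equals $\|\bar z_{i+1}-\bar z_i\|$. Also $m_i\le\bar v$, and by (16) the sum of $m_i$ over the hold steps is at most $\tau+\bar v$.

**Part III.** At most $\bar M+1$ times of epoch $i$ are not covered by (20). They are its transfer steps, and its last step if a transfer step follows. Hence the sum of $\xi(t)-Cv(t)$ over any part of an epoch is bounded above by a constant.

For a finite epoch with $i\ge2$, the uncovered times occur only if $\|\bar z_i-\bar z_{i-1}\|>\epsilon$ or $\|\bar z_{i+1}-\bar z_i\|>\epsilon$. By (19), (20) and $m_i\le P_i$, the same sum is then at most $C(P_{i-1}^a+P_i^a)$.

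Use the constant bound for $t=0$, and for the first two epochs and the last epoch that meet $I$. Every other epoch that meets $I$ lies in $I$, together with its predecessor. Thus
$$E_I\le C\Big(1+P_I+\sum_{\text{epoch }i\subseteq I}P_i^a\Big).$$
Lemma 4 gives $P_i^a\le P_i^a(K_iP_i/\tau)^{(1-a)/2}=(K_i/\tau)^{(1-a)/2}P_i^{(1+a)/2}$. Hölder's inequality and $P_I\le(\bar vK)^{(1-a)/2}P_I^{(1+a)/2}$ finish the proof. ∎

### B. Comparison with the optimum in hindsight

Suppose that periodic operation is optimal for each frozen parameter, in the following sense. There is $C_d\ge0$ such that every feasible trajectory on every finite interval $I$ satisfies
$$\sum_{t\in I}\ell(x(t),u(t),t,y)\ge|I|\,J^\star(y)-C_d\quad\text{for all }y\in\mathbb Y.\tag{21}$$
Dissipativity with supply rate $\ell-J^\star(y)$ and uniformly bounded storage functions implies (21).

**Corollary 2.** *In the nominal case, let the conditions of Theorem 1 and (21) hold. On every interval $I$ of length $K$, the closed-loop cost exceeds the cost of any feasible trajectory by at most $C(1+\sqrt{KP_I})$. This includes trajectories chosen with full knowledge of $y(\cdot)$.*

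*Proof.* Split $I$ into $\lceil K/k\rceil$ blocks of length at most $k$. In each block, apply (21) with the first value of $y$. Both $\ell$ and $J^\star$ are 1-Lipschitz with respect to $d$. So the excess cost (4) of any feasible trajectory is at least $-C_d\lceil K/k\rceil-2kP_I$.

Choose $k=\min\{K,\lceil\sqrt{K/P_I}\rceil\}$, with $k=K$ if $P_I=0$, and combine this with Theorem 1. ∎

## V. Examples: limits of performance

### A. Optimality of the rates

Consider $x^+=x+u$ with $|x|\le2$, $|u|\le1$, $T=1$ and $\mathbb Y=[-1,1]$. Let $\mathcal R$ consist of the steady states $x_r\in[-1,1]$. For $a\in[0,1]$, let
$$\ell=|u|+\phi_a(x)-yx,$$
where $\phi_0(x)=\max\{0,|x|-1\}$, and $\phi_a(x)=|x|^{1+1/a}/(1+1/a)$ for $a>0$. Then $J^\star(y)=-|y|^{1+a}/(1+a)$.

Use the terminal set and controller of Section II-C, and let $V_f$ be a sufficiently large multiple of $|x-x_r|$. Assumptions 1–3 hold, and we may take $d(y,y')=2|y-y'|$. For $a>0$, Assumption 4 also holds, because $|x|^s$ is uniformly convex of order $s$ for $s\ge2$.

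**Proposition 3.** *In this example, let $k\ge1$ be an integer, let $K$ be a positive multiple of $4k$, and put $I=[0,K)$ and $P=4K/k^2$.*

1. *There is a sequence $y(\cdot)$ with $P_I=P$ for which every feasible trajectory satisfies $E_I\ge\frac18K^{(1-a)/2}P^{(1+a)/2}$.*
2. *Let $a=0$ and $x(0)=0$. For every causal controller that satisfies the constraints, there is a sequence with $P_I\le P$ on which its cost exceeds the optimum in hindsight by at least $\sqrt{KP}/64$.*

*Proof.* **Part I.** Let $y$ alternate between $1/k$ and $-1/k$ every $k$ steps, so that $P_I=P$. Consider a positive block followed by a negative one, and let $G$ be the sum of $|u|$ over both. States that are $k$ steps apart in these blocks differ by at most $G$. Hence $\sum y(t)x(t)\le G$ over the two blocks, and their total cost is nonnegative.

It follows that $E_I\ge Kk^{-(1+a)}/(1+a)$. Substituting $1/k=\frac12\sqrt{P/K}$ proves item 1.

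**Part II.** On each block of length $k$, let $y=s/k$, with independent uniform signs $s$. Then $P_I\le P$. Consider a block that starts at $t_0$, and let $G$ be the sum of $|u|$ over it. Its cost is at least
$$G-\frac sk\sum_{t=t_0}^{t_0+k-1}x(t)\ge-s\,x(t_0).$$
By causality, $x(t_0)$ is independent of $s$. The controller's expected cost is therefore nonnegative.

Now group the blocks in fours. With probability $1/8$, all signs in a group equal some $s$. In that case the comparison trajectory moves from 0 to $s$ in the first step and returns in the last, at cost $2-(4k-1)/k\le-1$. Otherwise it stays at 0, at no cost. Its expected total cost is at most $-K/(32k)=-\sqrt{KP}/64$. Some realization of the signs has at least this gap. ∎

The example satisfies (21) with $C_d=0$. Thus the orders in Theorem 1, Theorem 2 and Corollary 2 are all optimal.

The square root is also unavoidable when only the dynamics change. For $a=0$, replace $y$ in the cost by a second state with $x_2^+=\theta$. Then use the sequence from Part I with $x_2(0)=y(0)$, $\theta(t)=y(t+1)$ and $k\ge2/\nu$.

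### B. Slow change and connectedness

Example 2 satisfies Assumptions 1–3 with $V_f=|x-x_r|$, $\epsilon=\mu=1/8$ and $L=2$. Theorem 1 therefore covers it despite the jump in $J^\star$. Here $\rho$ can be chosen independently of $S$, and $M$ is of order $S$.

The constraints force $|x|\le1/2$ at $\theta=-2$, and $|x-S|\le1/2$ at $\theta=2$. Travelling between these sets takes at least $S-1$ steps. Hence no controller can guarantee constraint satisfaction if $\nu\ge4/(S-2)$. The order $1/M$ that (14) gives for $B=0$ cannot be improved.

Finally, forbid the interval $|x-S/2|<1$ as well, and discard the references with $|x_r-S/2|<2$. Assumptions 1 and 2 still hold, and every $\mathcal R_\theta$ is nonempty. The state cannot cross the forbidden interval, so no controller can guarantee constraint satisfaction for any $\nu>0$. Connectedness therefore cannot simply be dropped from Assumption 3.

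## VI. Conclusion

For a connected set of periodic orbits, the terminal ingredients of [1] suffice for a global finite-time performance bound with any horizon $N\ge1$. The bound holds under arbitrary changes of the cost parameter and has the optimal order. With Lipschitz data and a terminal margin, it extends to small disturbances and to measured, slow changes of the dynamics and constraints. This answers the open problem of [1] for that class of changes. Unmeasured parameters, as in [8], and guarantees for local solvers are not covered.
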